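\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\sg}[1]{\langle #1\rangle}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\oK}{\overline{K}}
\newcommand{\var}{\operatorname{var}}

\title{Exact growth of long-term profits in illiquid markets\\ when prices have memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the largest expected profit in a discrete-time market with instantaneous power-law price impact. For prices with stationary increments that are attracted to fractional Brownian motion and satisfy a uniform integrability condition, we give sharp lower and upper bounds for the leading constant in its long-run growth. We also give a necessary and sufficient condition for the lower bound to be the limit. For Gaussian increments observed from the infinite past, with a spectral density that varies regularly at zero with index in $(-1,1)$, the limit exists. It takes one of two values, according to whether the logarithm of the density is integrable. Under a moment condition alone, we construct strategies whose expected profit is asymptotically equal to the optimum.
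\end{abstract}

\section{Introduction}

Fractional Brownian motion (FBM) has served as a model of prices with memory since \cite{mandelbrot}. In a frictionless market it admits arbitrage unless its Hurst parameter $H$ equals $1/2$, see \cite{rogers}. Superlinear price impact keeps expected profits finite, see \cite{gr}, and one can then ask how they grow with the horizon $T$.

Suppose that trading at speed $x$ costs $\lambda|x|^\alpha$, and put $q=\alpha/(\alpha-1)$. Guasoni, Nika and R\'asonyi \cite{gnr} found that for FBM with $H\ne1/2$ the optimal expected profit has order $T^{1+qH}$. They also treated Gaussian processes with long memory and a class of self-similar processes. Nagy and R\'asonyi \cite[Theorem 3.3]{nr} obtained the same order in discrete time for stationary Gaussian increments with negative memory, and showed that a contrarian strategy attains it when $\lambda$ is small. Their upper and lower constants do not match. Thus their theorem does not say whether the normalized profit converges, or what share of the optimum the strategy earns.

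For linear impact, $\alpha=2$, the problem on a fixed horizon has an explicit solution, see \cite{bsv} and \cite{dg}; the latter paper applies it to FBM. That solution relies on the quadratic cost. Other recent asymptotic results concern different problems: high-frequency limits for FBM \cite{gmr,dolinsky}, and exponential utility for mean-reverting prices without friction \cite{gnr2,hr}. We know of no earlier identification of the leading constant for general $\alpha$ when the price is not exactly self-similar.

The present paper provides one. We consider stationary increments, Gaussian or not, whose rescaled sums converge to FBM and have uniformly integrable $q$th powers. Among these markets FBM turns out to be asymptotically the least profitable. A market has the same constant as FBM if and only if a single quantity, the $L^q$ norm of the long-range price forecast, behaves as it does for FBM. For moving averages of i.i.d.\ variables with enough moments this becomes an explicit condition on the coefficients. For the processes of \cite{nr} whose variance is regularly varying, the limit always exists and has two possible values. Both occur, and the asymptotic behaviour of the covariance does not distinguish them.

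A further result needs no stationarity. For any price process in $L^q$ we construct strategies that earn a share of the optimum arbitrarily close to one, uniformly in the horizon. We also derive the order $T^{1+qH}$, for $H\neq1/2$, from two-sided moment bounds on the increments alone. This covers every process considered in \cite{nr}.

Several of our tools are borrowed. The duality with martingales comes from \cite{ds,gr}. Transferring strategies for a lower bound and dual variables for an upper bound is familiar from the stability theory of utility maximization, see \cite{bdg}. Convergence of conditional expectations, in the form of Aldous's extended weak convergence, is used as a sufficient condition for stability in \cite{bdd}. The main new step here is the converse: information that is worthless to the investor on every time interval must be independent of the future noise (Lemma \ref{rigid}).

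Two limitations should be noted. We have closed forms for the constants only when $\alpha=2$; otherwise they are given by variational formulas. For those processes of \cite{nr} whose variance is not regularly varying, we obtain asymptotically exact strategies but do not identify a limit.

\section{Market model}

We use the model of \cite{nr}. On a probability space with a complete filtration $(\cF_t)_{t\in\mathbb Z}$, an adapted process $S$ gives the price of a risky asset, and cash earns no interest. Fix $\alpha>1$ and $\lambda>0$, and write
\[
q:=\frac{\alpha}{\alpha-1},\qquad \gamma:=(\alpha-1)\alpha^{-q},\qquad x^{\sg p}:=\operatorname{sgn}(x)|x|^p .
\]
The norm of $L^p$ is $\|\cdot\|_p$. Throughout, $S_t\in L^q$ for every $t\ge0$.

A strategy with horizon $T$ is an adapted process $\phi=(\phi_t)_{t=0}^T$, where $\phi_t$ is the number of shares bought at time $t$. The investor starts with nothing and must finish with no shares, so $\sum_{t=0}^T\phi_t=0$. Her final cash position is
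\[
X_T(\phi):=-\sum_{t=0}^T\phi_tS_t-\lambda\sum_{t=0}^T|\phi_t|^\alpha .
\]
Let $\cA(T)$ consist of those strategies for which the negative part of $X_T(\phi)$ is integrable, and set
\[
u(T):=\sup_{\phi\in\cA(T)}E[X_T(\phi)].
\]

We often use Young's inequality in the form
\begin{equation}\label{young}
xy-|x|^\alpha\le\gamma|y|^q,\quad\text{with equality if and only if }y=\alpha x^{\sg{\alpha-1}}.
\end{equation}
It implies $X_T(\phi)\le C\sum_t|S_t|^q-\frac\lambda2\sum_t|\phi_t|^\alpha$ for some constant $C$. Together with H\"older's inequality, this shows that $\cA(T)$ is exactly the Banach space of adapted processes in $L^\alpha$ with sum zero.

\section{Exact asymptotics of optimal investment}

We begin with the limiting market. Let $H\in(0,1)$, let $W$ be a two-sided Brownian motion, and put
\[
d_H:=\sqrt{\Gamma(2H+1)\sin(\pi H)},\qquad c_H:=d_H/\Gamma(H+\tfrac12).
\]
By \cite{mvn}, the process
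\begin{equation}\label{mvn}
B_t:=c_H\int_{\mathbb R}\Big((t-s)_+^{H-1/2}-(-s)_+^{H-1/2}\Big)\,dW_s,\qquad t\in\mathbb R,
\end{equation}
is an FBM, normalized here so that $EB_1^2=1$. The representation is causally invertible, see \cite{pt}: for $t\ge0$, the families $(B_s)_{s\le t}$ and $(W_s)_{s\le t}$ generate the same completed $\sigma$-field $\cG_t$. Define
\[
K:=\sup_\varphi E\int_0^1\big(-\varphi_tB_t-|\varphi_t|^\alpha\big)\,dt,\qquad
\oK:=\gamma\,E\min_{x\in\mathbb R}\int_0^1|B_t-x|^q\,dt,
\]
where $\varphi$ runs over the $\cG$-progressive processes in $L^\alpha([0,1]\times\Omega)$ with $\int_0^1\varphi_t\,dt=0$. Both constants depend only on $H$ and $\alpha$.

\begin{assumption}\label{ass}
The sequence $(Z_t,\xi_t)_{t\in\mathbb Z}$ is strictly stationary, with $Z_t$ real and $\xi_t$ in some measurable space, and $\cF_t$ is the completion of $\sigma(Z_s,\xi_s:s\le t)$. Prices are given by $S_0=0$ and $S_t-S_{t-1}=Z_t$, $t\in\mathbb Z$. There is a positive sequence $\sigma_T$, regularly varying with index $H\in(0,1)$, such that the finite-dimensional distributions of
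\[
Y^T_t:=S_{\fl{Tt}}/\sigma_T,\qquad t\in\mathbb R,
\]
converge to those of $B$, and the variables $|S_T/\sigma_T|^q$, $T\geq1$, are uniformly integrable.
\end{assumption}

\begin{remark}
The variables $\xi_t$ represent information other than prices, and may be absent. In \cite{nr} they are absent, $Z$ is centered Gaussian, and its covariance function $r$ satisfies
\begin{equation}\label{nrass}
J_1t^{2H-2}\le r(t)\le J_2t^{2H-2}\ \text{ for large }t,\qquad\sum_{t\in\mathbb Z}r(t)=0,
\end{equation}
with $J_1,J_2<0$ and $H<1/2$.
\end{remark}

For $t\geq0$, a \emph{$t$-functional} of a path $y$ is a bounded continuous function of finitely many values $y_s$ with $s\le t$. A \emph{rule} on an interval $[a,b)\subset[0,\infty)$ consists of a partition $a=t_0<\dots<t_n=b$ and $t_k$-functionals $g_k$, $0\le k<n$, with $\sum_kg_k\equiv0$. For large $T$, a rule defines the trades
\begin{equation}\label{rule}
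\phi^T_j:=\Big(\frac{\sigma_T}{\lambda}\Big)^{q-1}\frac{T\,g_k(Y^T)}{\fl{Tt_{k+1}}-\fl{Tt_k}}\quad\text{for }\fl{Tt_k}\le j<\fl{Tt_{k+1}},\qquad\phi^T_{\fl{Tb}}:=0.
\end{equation}
These are adapted and sum to zero. Our main theorem concerns the normalized value
\[
v(T):=\frac{\lambda^{q-1}u(T)}{T\sigma_T^q}.
\]

\begin{theorem}\label{main}
Suppose that Assumption \ref{ass} holds.
\begin{enumerate}
\item[(i)] We have $K\le\liminf_{T\to\infty}v(T)\le\limsup_{T\to\infty}v(T)\le\oK$. Moreover $K<\oK$, and $K>0$ if and only if $H\ne1/2$.
\item[(ii)] We have $v(T)\to K$ if and only if
\begin{equation}\label{pred}
\lim_{T\to\infty}\frac{\|E[S_T|\cF_0]\|_q}{\sigma_T}=\|E[B_1|\cG_0]\|_q .
\end{equation}
\item[(iii)] If every $Z_t$ is $\cF_0$-measurable, then $v(T)\to\oK$.
\item[(iv)] For each $\varepsilon>0$ there is a rule on $[0,1)$, depending only on $H$, $\alpha$ and $\varepsilon$, such that
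\[
\liminf_{T\to\infty}\frac{\lambda^{q-1}E[X_T(\phi^T)]}{T\sigma_T^q}\ge K-\varepsilon .
\]
\item[(v)] If $\alpha=2$, then
\[
\oK=\frac1{4(2H+1)(2H+2)},\qquad K=\oK\left(1-\frac{\Gamma(2H+1)\sin(\pi H)}{\Gamma(H+3/2)^2}\right).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
By \eqref{mvn}, $E[B_1|\cG_0]$ is centered Gaussian with variance $1-c_H^2/(2H)$. Condition \eqref{pred} says that the details of the past which are lost in the scaling limit do not improve long-range forecasts. For $H=1/2$ and $q=2$ it is the martingale approximation condition of Wu and Woodroofe \cite{ww}.
\end{remark}

The next theorem decides \eqref{pred} for two standard classes of models.

\begin{theorem}\label{gauss}
Let $H\in(0,1)$ and $\sigma_T^2:=\var(S_T)$. Assumption \ref{ass} holds in each of the following cases.
\begin{enumerate}
\item[(i)] Let $Z_t=\sum_{j\ge0}a_j\xi_{t-j}$ with real, square-summable $a_j$. Here the $\xi_t$ are i.i.d.\ with mean $0$ and variance $1$, belong to $L^p$ for some $p>\max\{q,2\}$, and generate the filtration. Suppose that $\sigma_T$ is regularly varying with index $H$. Then $v(T)\to K$ if and only if
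\begin{equation}\label{abel}
\lim_{T\to\infty}\frac{\sqrt T}{\sigma_T}\Big|\sum_{j\ge0}a_je^{-j/T}\Big|=d_H .
\end{equation}
\item[(ii)] Let $Z$ be a centered stationary Gaussian sequence that generates the filtration. Suppose that it has a spectral density $f$ which is regularly varying at $0$ with index $1-2H$. Then
\[
\lim_{T\to\infty}v(T)=\begin{cases}K&\text{if }\int_{-\pi}^\pi\log f(x)\,dx>-\infty,\\[2pt] \oK&\text{otherwise.}\end{cases}
\]
The hypothesis on $f$ is satisfied if \eqref{nrass} holds and $\sigma_T$ is regularly varying. In particular, it is satisfied if \eqref{nrass} holds with $r(t)\sim Jt^{2H-2}$, and then $\sigma_T^2\sim|J|T^{2H}/(H(1-2H))$.
\end{enumerate}
\end{theorem}

\begin{remark}
Both limits occur under \eqref{nrass}. The increments of FBM with $H<1/2$ give $K$. Their spectral density is smooth on the circle away from $0$. Multiply it by a smooth, even, nonnegative function that equals $1$ near $0$ and vanishes near $\pm\pi$. The covariances change by $O(t^{-n})$ for every $n$ and still sum to zero, but the limit becomes $\oK$. For $\alpha=2$ and $H=1/4$ the optimal profit is thereby multiplied by about $3.9$.
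\end{remark}

\begin{remark}
A strategy with the right order of growth can be far from optimal. For $\alpha=2$, the strategy of \cite{nr} rescales to $\varphi_t=-B_t$ on $[0,1/2]$, followed by liquidation at constant speed. Integrating the covariance of $B$ gives
\[
-E\int_0^1\varphi_tB_t\,dt=\frac{2H+1-2H4^H}{D},\qquad E\int_0^1\varphi_t^2\,dt=\frac{4H+3}{D},
\]
where $D=2^{2H+1}(2H+1)(2H+2)$. At $H=1/4$, the best multiple of $\varphi$ earns about $0.215K$.
\end{remark}

Finally we drop Assumption \ref{ass}. For an adapted process $Y=(Y_t)_{t=0}^T$ in $L^q$, put $A_T(Y):=0$ and
\begin{align*}
A_t(Y)&:=\frac1{T-t}\sum_{s=t+1}^TE[Y_s|\cF_t]-Y_t,&&0\le t<T,\\
\Theta_t(Y)&:=A_t(Y)^{\sg{q-1}}-\sum_{s=0}^{t-1}\frac{A_s(Y)^{\sg{q-1}}}{T-s},&&0\le t\le T.
\end{align*}
Thus $\Theta(S)$ buys when the price is below the forecast of its future average, sells when it is above, and unwinds each trade evenly over the remaining dates. Set $\phi^{(0)}:=0$ and
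\begin{equation}\label{iter}
\phi^{(n+1)}:=\phi^{(n)}+s_n\,\Theta\Big(S+\alpha\lambda\,(\phi^{(n)})^{\sg{\alpha-1}}\Big),
\end{equation}
where the number $s_n\ge0$ is chosen to maximize $E[X_T(\phi^{(n+1)})]$.

\begin{theorem}\label{general}
Let $S$ be any adapted process in $L^q$, and let $\Sigma(T):=\gamma\lambda^{1-q}\sum_{t=0}^TE|A_t(S)|^q$.
\begin{enumerate}
\item[(i)] For every $T$,
\[
(1+\alpha)^{-q}\,\Sigma(T)\le E[X_T(\phi^{(1)})]\le u(T)\le(1+q)^q\,\Sigma(T).
\]
\item[(ii)] There is $C_\alpha$, depending only on $\alpha$, such that for all $T$ and $n\ge1$,
\[
E[X_T(\phi^{(n)})]\ge\big(1-C_\alpha n^{-\min\{1,\alpha-1\}}\big)\,u(T).
\]
\item[(iii)] Suppose that for some $H\in(0,1)\setminus\{1/2\}$ and $c,C,T_0>0$,
\begin{equation}\label{mom}
c(t-s)^H\le\|S_t-S_s\|_{q\wedge2}\le\|S_t-S_s\|_{q\vee2}\le C(t-s)^H
\end{equation}
whenever $s\geq0$ and $t-s\ge T_0$. Then
\[
0<\liminf_{T\to\infty}\frac{u(T)}{T^{1+qH}}\le\limsup_{T\to\infty}\frac{u(T)}{T^{1+qH}}<\infty .
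\]
\end{enumerate}
\end{theorem}

\begin{remark}
The processes of \cite{nr} satisfy \eqref{mom}, by Lemmas 4.1 and 4.2 there. For all of them, for every $\lambda$ and any $n(T)\to\infty$, we therefore have $E[X_T(\phi^{(n(T))})]/u(T)\to1$. Unlike the strategy of \cite{nr} and the rules \eqref{rule}, the recursion \eqref{iter} requires the conditional laws of the model.
\end{remark}

\section{Proofs}

The profit of $\lambda^{1-q}\phi$ under impact parameter $\lambda$ is $\lambda^{1-q}$ times the profit of $\phi$ under parameter $1$. We may therefore take $\lambda=1$. Except in connection with \eqref{mom}, the letter $C$ denotes a constant that may change from line to line.

\subsection{General bounds for the value}

For adapted processes indexed by $0,\dots,T$, write $\langle\phi,Y\rangle:=\sum_tE[\phi_tY_t]$ and $\nn Y_p^p:=\sum_tE|Y_t|^p$, and put
\[
m(Y):=\sup\{-\langle\phi,Y\rangle:\ \phi\in\cA(T),\ \nn\phi_\alpha\le1\}.
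\]
The first lemma is an elementary case of the duality in \cite{ds,gr}.

\begin{lemma}\label{dual}
The supremum $u(T)$ is attained, and $u(T)=\gamma\,m(S)^q=\gamma\min_M\nn{M-S}_q^q$, where $M$ runs over the martingales in $L^q$.
\end{lemma}

\begin{proof}
Optimizing over the positive multiples of each strategy gives the first equality. The expected profit is continuous and strictly concave on the reflexive space $\cA(T)$, and tends to $-\infty$ at infinity. So it has a maximizer $\phi$.

If $M$ is a martingale in $L^q$ and $\eta\in\cA(T)$, then $\langle\eta,M\rangle=E[M_T\sum_t\eta_t]=0$. By \eqref{young},
\[
E[X_T(\eta)]=\langle\eta,M-S\rangle-\nn\eta_\alpha^\alpha\le\gamma\nn{M-S}_q^q .
\]
Differentiation at $\phi$ shows that $M:=S+\alpha\phi^{\sg{\alpha-1}}$ satisfies $\langle\eta,M\rangle=0$ for all $\eta\in\cA(T)$. Taking $\eta_t=-\eta_{t+1}=1_F$ with $F\in\cF_t$, and all other trades zero, we see that this $M$ is a martingale. For it and $\eta=\phi$, the inequality above is an equality.
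\end{proof}

\begin{lemma}\label{hardy}
Let $Y$ be adapted and in $L^q$. Then $\Theta(Y)\in\cA(T)$, and
\[
-\langle\Theta(Y),Y\rangle=\nn{A(Y)}_q^q,\quad\ \nn{\Theta(Y)}_\alpha\le(1+\alpha)\nn{A(Y)}_q^{q-1},\quad\ m(Y)\le(1+q)\nn{A(Y)}_q .
\]
If $\alpha=2$, then
\begin{equation}\label{quad}
u(T)=\frac14\sum_{t=0}^{T-1}\frac{T-t}{T-t+1}\,E[A_t(S)^2].
\end{equation}
\end{lemma}

Formula \eqref{quad} is a discrete counterpart of the solution in \cite{bsv,dg}.

\begin{proof}
For adapted $\psi$ in $L^\alpha$ with $\psi_T=0$, put $(L\psi)_t:=\psi_t-\sum_{s<t}\psi_s/(T-s)$. Exchanging the order of summation shows that $L\psi\in\cA(T)$ and
\begin{equation}\label{adj}
-\langle L\psi,Y\rangle=\langle\psi,A(Y)\rangle .
\end{equation}
For $x\in\mathbb R^{T+1}$ let $\bar x_t:=(T-t+1)^{-1}\sum_{s\ge t}x_s$. Hardy's inequality \cite[Theorem 326]{hlp} states that $x\mapsto\bar x$ has norm at most $p/(p-1)$ on $\ell^p$, for $p>1$. The map $\psi\mapsto\psi-L\psi$ is the adjoint of $x\mapsto(\bar x_{s+1})_{s<T}$, whose norm on $\ell^q$ is at most $\alpha$. Hence $\nn{L\psi}_\alpha\le(1+\alpha)\nn\psi_\alpha$. The choice $\psi=A(Y)^{\sg{q-1}}$ proves the assertions about $\Theta(Y)$.

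Conversely, let $\phi\in\cA(T)$ and $\psi:=\phi-\bar\phi$. This process is adapted, since $\sum_{s\ge t}\phi_s=-\sum_{s<t}\phi_s$. Also $\psi_T=0$ and $\nn\psi_\alpha\le(1+q)\nn\phi_\alpha$. From $\psi_s/(T-s)=\bar\phi_s-\bar\phi_{s+1}$ and $\bar\phi_0=0$ we get $L\psi=\phi$. Now \eqref{adj} and H\"older's inequality give the bound on $m(Y)$.

The images under $L$ of the unit vectors with indices $s<T$ are orthogonal, with squared lengths $1+1/(T-s)$. So for $\alpha=2$,
\[
E[X_T(L\psi)]=\sum_{s<T}E\Big[\psi_sA_s(S)-\frac{T-s+1}{T-s}\,\psi_s^2\Big].
\]
Maximizing each term gives \eqref{quad}.
\end{proof}

\subsection{The limiting market}

Let $\zeta$ be a random vector on the same space as $B$, and put $\cH_t:=\cG_t\vee\sigma(\zeta)$ for $t\geq0$. A constant $\zeta$ gives $\cH=\cG$. When working with $\cH$, we let $t$-functionals be bounded continuous functions of $\zeta$ as well. They are then dense in $L^p(\cH_t)$ for $1\le p<\infty$.

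For a bounded interval $I=[a,b)\subset[0,\infty)$, let $\cV(I,\cH)$ be the space of $\cH$-progressive $\varphi\in L^\alpha(I\times\Omega)$ with $\int_I\varphi_t\,dt=0$. Put
\[
\Pi_I(\varphi):=E\int_I\big(-\varphi_tB_t-|\varphi_t|^\alpha\big)\,dt,\qquad V(I,\cH):=\max_{\varphi\in\cV(I,\cH)}\Pi_I(\varphi).
\]
As in Lemma \ref{dual}, there is a unique maximizer. A rule on $I$ defines the \emph{simple strategy} that equals $g_k(\zeta,B)/(t_{k+1}-t_k)$ on $[t_k,t_{k+1})$. Simple strategies form a linear subspace of $\cV(I,\cH)$.

\begin{lemma}\label{cdual}
Simple strategies are dense in $\cV(I,\cH)$. If $\varphi$ is the maximizer, there is an $\cH$-martingale $(M_t)_{t\in I}$ in $L^q$ such that $M_t=B_t+\alpha\varphi_t^{\sg{\alpha-1}}$ a.s.\ for almost every $t$. Moreover, $V(I,\cH)=\gamma\int_IE|M_t-B_t|^q\,dt$.
\end{lemma}

\begin{proof}
Let $y\in L^q(I\times\Omega)$ be progressive, with $E\int_I\eta_ty_t\,dt=0$ for all simple $\eta$. Take $s\in I$, an $s$-functional $g$ and half-open intervals $I_1,I_2\subset[s,b)$. The strategy $g\,(1_{I_1}/|I_1|-1_{I_2}/|I_2|)$ is simple. Hence
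\[
M_s:=E\Big[\frac1{|I_1|}\int_{I_1}y_t\,dt\,\Big|\,\cH_s\Big]
\]
does not depend on $I_1\subset[s,b)$. By the tower property, $M$ is a martingale. Let $I_1=[s,s+h)$ and $h\downarrow0$. Lebesgue's differentiation theorem for $L^q$-valued functions gives $M_s=y_s$ a.s.\ for almost every $s$.

For $\tau\in I$ and any $\eta\in\cV(I,\cH)$ we have $\int_IE[\eta_tM_{t\wedge\tau}]\,dt=E[M_\tau\int_I\eta_t\,dt]=0$. Since $\|M_t\|_q$ is nondecreasing,
\begin{equation}\label{stop}
\int_I\|M_t-M_{t\wedge\tau}\|_q^q\,dt\le2^q\int_\tau^b\|y_t\|_q^q\,dt\to0\quad\text{as }\tau\uparrow b.
\end{equation}
Thus $y$ annihilates all of $\cV(I,\cH)$, and density follows from the Hahn--Banach theorem.

By differentiation at the maximizer, $y=B+\alpha\varphi^{\sg{\alpha-1}}$ annihilates $\cV(I,\cH)$, so the construction applies to it. Finally $\Pi_I(\varphi)=E\int_I(\varphi_t(y_t-B_t)-|\varphi_t|^\alpha)\,dt$, and the equality case of \eqref{young} gives the value.
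\end{proof}

Write $\varphi^I$ and $M^I$ for the maximizer and its martingale when $\cH=\cG$. The filtration $\cG$ is generated by $\cG_0$ and the independent Brownian motion $(W_t)_{t\ge0}$. So $M^I$ has a continuous version
\[
M^I_t=M^I_a+\int_a^tz^I_s\,dW_s,\qquad t\in I,
\]
with $z^I$ predictable. For $I=[0,1)$ we write $\varphi^*,M^*,z^*$, and regard them as measurable functions of $W$.

The process $W^I_s:=|I|^{-1/2}(W_{a+|I|s}-W_a)$ is again a two-sided Brownian motion. Through \eqref{mvn} it produces $|I|^{-H}(B_{a+|I|s}-B_a)$, and its filtration at time $s\ge0$ is $\cG_{a+|I|s}$. Subtracting $B_a$ from the price does not change $\Pi_I$. A change of variables therefore gives $\varphi^I_{a+|I|s}=|I|^{H(q-1)}\varphi^*_s(W^I)$ and
\begin{equation}\label{scale}
V(I,\cG)=K|I|^{1+qH},\qquad z^I_{a+|I|s}=|I|^{H-1/2}z^*_s(W^I).
\end{equation}

\begin{lemma}\label{nondeg}
The set $\{z^*\ne0\}$ has positive $dt\otimes P$ measure. Furthermore $K<\oK$, and $K>0$ if and only if $H\ne1/2$.
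\end{lemma}

\begin{proof}
Suppose that $z^*=0$ a.e. Then $\varphi^*_t=((M^*_0-B_t)/\alpha)^{\sg{q-1}}$, so
\begin{equation}\label{zero}
\int_0^1(M_0^*-B_t)^{\sg{q-1}}\,dt=0\quad\text{a.s.}
\end{equation}
Add a unit drift to $W$ on $[0,1]$. By the Cameron--Martin theorem the new law is equivalent to the old one. The variable $M^*_0$ is unchanged, while $B_t$ increases by $c_Ht^{H+1/2}/(H+1/2)$ for $t\in[0,1]$. So \eqref{zero} holds for the increased path too. This contradicts the strict monotonicity of $x\mapsto x^{\sg{q-1}}$.

Let $x^*$ be the random minimizer in the definition of $\oK$. As $\int_0^1\varphi^*_t\,dt=0$, inequality \eqref{young} gives
\[
K=E\int_0^1\big(\varphi^*_t(x^*-B_t)-|\varphi^*_t|^\alpha\big)\,dt\le\oK .
\]
Equality would force $M^*_t=x^*$ for almost all $(t,\omega)$. Then $M^*$ would have constant paths, which we have just excluded.

If $K=0$, then by Lemma \ref{cdual} and continuity $B$ is a martingale on $[0,1)$. Its increments are then uncorrelated, so $H=1/2$. Conversely, for $H=1/2$ we have $B=W$, so $E\int_0^1\varphi_tB_t\,dt=0$ for all $\varphi\in\cV([0,1),\cG)$, and $K=0$.
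\end{proof}

The next lemma is the key to the necessity of \eqref{pred}.

\begin{lemma}\label{rigid}
Suppose that $V(I,\cH)=V(I,\cG)$ for every dyadic interval $I=[k2^{-n},(k+1)2^{-n})$, $k,n\ge0$. Then $(W_t)_{t\ge0}$ is independent of $\cH_0$.
\end{lemma}

\begin{proof}
\emph{Step 1.} Fix a dyadic interval $I$. By hypothesis $\varphi^I$ is also the maximizer in $\cV(I,\cH)$. By Lemma \ref{cdual}, $M^I$ agrees with an $\cH$-martingale at almost every time. Since $M^I$ is continuous in $L^1$, approximation from the right by such times shows that it is a martingale for $\cH^+:=(\cH_{t+})$.

Let $D\subset I\times\Omega$ be a $\cG$-predictable set on which $z^I\ne0$. On $I$,
\[
\int_0^t1_D\,dW=\int_a^t\frac{1_D}{z^I}\,dM^I .
\]
The integral on the right is the same in $\cG$ and in $\cH^+$. Indeed, the integrand is $\cG$-predictable, and $M^I$ is a continuous martingale with the same bracket in both filtrations. The bracket of the integral is at most $|I|$. It follows that $(\int_0^t1_D\,dW)_{t\ge0}$ is a square-integrable $\cH^+$-martingale.

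\emph{Step 2.} Let $\mu:=dt\otimes P$. Let $D_n$ be the union, over the dyadic intervals $I$ of length $2^{-n}$, of the sets $\{(t,\omega)\in I\times\Omega:z^I_t(\omega)\ne0\}$. We show that the complement of $\bigcup_nD_n$ in $[0,\infty)\times\Omega$ is $\mu$-null.

Let $\ell(W)$ be the Lebesgue measure of $\{s\in[0,1):z^*_s\ne0\}$, and put $\theta:=E\ell(W)$. Lemma \ref{nondeg} gives $\theta>0$. For fixed $s,t\in\mathbb R$ we have $|\operatorname{cov}(W^I_s,W_t)|\le|s||I|^{1/2}$. So along any sequence of intervals with $|I|\to0$, the pair $(W^I,W)$ converges in finite-dimensional distributions to two independent Brownian motions. Given $F\in\sigma(W)$, approximate $\ell$ and $1_F$ in $L^2$ by bounded continuous functions of finitely many coordinates. Since the law of $W^I$ does not depend on $I$, we obtain
\[
\sup_{|I|=2^{-n}}\big|E[\ell(W^I)1_F]-\theta P(F)\big|\to0 .
\]
By \eqref{scale}, for a fixed dyadic interval $I'$ and large $n$,
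\[
\mu\big(D_n\cap(I'\times F)\big)=\sum_{I\subset I',\,|I|=2^{-n}}|I|\,E[\ell(W^I)1_F]\to\theta\,\mu(I'\times F).
\]
The indicators of these rectangles span a dense subspace of $L^1(\mathcal B([0,\infty))\otimes\sigma(W),\mu)$. Hence $\mu(D_n\cap U)\to\theta\mu(U)$ for every set $U$ of finite measure in the completion of this $\sigma$-field. For $U=([0,R]\times\Omega)\setminus\bigcup_nD_n$ the left side is zero. So $\mu(U)=0$ for every $R$.

\emph{Step 3.} By Step 2, $[0,\infty)\times\Omega$ is, up to a null set, a countable disjoint union of sets $D$ as in Step 1. The corresponding integrals sum to $W_t$ in $L^2$. So $(W_t)_{t\geq0}$ is a continuous $\cH^+$-martingale with bracket $t$. By L\'evy's characterization it is an $\cH^+$-Brownian motion, and in particular it is independent of $\cH_0$.
\end{proof}

\subsection{Key estimates}

Assumption \ref{ass} holds in the next three lemmas. It gives $\|S_n\|_q\le C\sigma_n$. Regular variation gives $\max_{1\le n\le xT+1}\sigma_n/\sigma_T\to x^H$ for $x>0$, see \cite[Theorem 1.5.3]{bgt}. By stationarity, the family $(|Y^T_t|^q)_T$ is therefore uniformly integrable for each $t$, and for all $R,\delta>0$,
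\begin{equation}\label{equi}
\sup_T\sup_{|t|\le R}\|Y^T_t\|_q<\infty,\qquad\limsup_{T\to\infty}\sup_{|t-s|\le\delta}\|Y^T_t-Y^T_s\|_q\le C\delta^H .
\end{equation}

Let $\zeta^T$ be a tight sequence of random vectors. Every sequence of horizons has a subsequence along which $(\zeta^T,Y^T)$ converges in finite-dimensional distributions to some pair $(\zeta,B)$. To see this, use a diagonal argument at rational times and then \eqref{equi}. We call $(\zeta,B)$ a \emph{limit point}, and define $\cH$ from it as before.

\begin{lemma}\label{lower}
Let the $\zeta^T$ be $\cF_0$-measurable, and let $(\zeta,B)$ be a limit point. Let $\varphi$ be a simple strategy on $I=[a,b)$. Along the subsequence in question, the trades \eqref{rule}, with $g_k$ evaluated at $(\zeta^T,Y^T)$, have expected profit $(\Pi_I(\varphi)+o(1))T\sigma_T^q$. Along the same subsequence,
\[
V(I,\cH)\le|I|^{1+qH}\liminf v\big(\fl{Tb}-\fl{Ta}\big).
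\]
\end{lemma}

\begin{proof}
Put $I_k^T:=[\fl{Tt_k}/T,\fl{Tt_{k+1}}/T)$ and $g_k^T:=g_k(\zeta^T,Y^T)$. Since $(q-1)\alpha=q$, the expected profit divided by $T\sigma_T^q$ equals
\[
-\sum_k\Big(\frac1{|I^T_k|}\int_{I_k^T}E[g_k^TY^T_t]\,dt+|I_k^T|^{1-\alpha}E|g_k^T|^\alpha\Big).
\]
Each expectation converges by uniform integrability. By \eqref{equi} and dominated convergence, the expression tends to $\Pi_I(\varphi)$.

The trades sum to zero, so their profit is unchanged when $S_{\fl{Ta}}$ is subtracted from the price. By stationarity their expected profit is at most $u(\fl{Tb}-\fl{Ta})$. The last assertion now follows from the regular variation of $\sigma_T$ and the density of simple strategies.
\end{proof}

\begin{lemma}\label{upper}
If \eqref{pred} holds, then $\limsup_{T\to\infty}v(T)\le K$.
\end{lemma}

\begin{proof}
For $0\le t<1$ put
\[
N^T_t:=E[Y^T_1|\cF_{\fl{Tt}}],\qquad N_t:=E[B_1|\cG_t]=N_0+c_H\int_0^t(1-s)^{H-1/2}\,dW_s .
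\]
By Jensen's inequality the variables $|N^T_t|^q$ are uniformly integrable.

We first show that $(Y^T,N^T)\to(B,N)$ in finite-dimensional distributions. Fix $t$ and let $(\zeta,B)$ be a limit point for $\zeta^T:=N^T_t-Y^T_t$. For every $t$-functional $g$ of the path alone,
\[
E[\zeta^Tg(Y^T)]=E[(Y^T_1-Y^T_t)g(Y^T)].
\]
In the limit this gives $E[\zeta|\cG_t]=N_t-B_t$. By stationarity, $\zeta^T$ has the law of $E[S_{T-\fl{Tt}}|\cF_0]/\sigma_T$. Hence \eqref{pred} and self-similarity give
\[
\|\zeta\|_q=(1-t)^H\|N_0\|_q=\|N_t-B_t\|_q .
\]
So equality holds in the conditional Jensen inequality for the strictly convex function $|x|^q$. This forces $\zeta=N_t-B_t$. For finitely many times, apply the same argument to each coordinate of a limit point. This proves the claimed convergence.

Next, fix $\varepsilon>0$. We claim that there are times $0=t_0<\dots<t_n=\tau<1$, a $0$-functional $g$ and $t_k$-functionals $g_k$ such that
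\begin{equation}\label{mhat}
\widehat M_t:=g(B)+\sum_{k<n}g_k(B)\,(N_{t\wedge t_{k+1}}-N_{t\wedge t_k})
\end{equation}
satisfies $\gamma\int_0^1E|\widehat M_t-B_t|^q\,dt\le K+\varepsilon$. By Lemma \ref{cdual} and \eqref{stop}, it suffices to approximate $M^*_\tau$ in $L^q$ by such $\widehat M_\tau$, for each fixed $\tau<1$. We have
\[
M_\tau^*=M_0^*+\int_0^\tau w_s\,dN_s,\qquad w_s:=z^*_s(1-s)^{1/2-H}/c_H .
\]
By the Burkholder--Davis--Gundy inequalities, the $L^q$ norm of such an integral is equivalent to $\|(\int_0^\tau w_s^2\,ds)^{1/2}\|_q$. Bounded predictable step processes are dense for this norm. Their coefficients, and $M_0^*$, can be approximated in $L^q$ by functionals. The claim follows.

Define $\widehat M^T$ by \eqref{mhat} with $(Y^T,N^T)$ in place of $(B,N)$. Then $\widehat M^T_t$ depends on $t$ only through $\fl{Tt}$, and $(\sigma_T\widehat M^T_{j/T})_{j=0}^T$ is an $(\cF_j)$-martingale. The norms $\|\widehat M^T_t\|_q$ are bounded uniformly in $t$ and $T$. Lemma \ref{dual} gives
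\[
v(T)\le\gamma\int_0^1E|\widehat M^T_t-Y^T_t|^q\,dt+O(1/T).
\]
By the first part of the proof, uniform integrability and dominated convergence, the right side tends to $\gamma\int_0^1E|\widehat M_t-B_t|^q\,dt\le K+\varepsilon$.
\end{proof}

\begin{lemma}\label{nec}
Suppose that $v(T)\to K$. If $F(y)$ is a finite linear combination of values $y_t$ with $t\ge0$, then $E[F(Y^T)|\cF_0]\to E[F(B)|\cG_0]$ in law.
\end{lemma}

\begin{proof}
Let $(\zeta,B)$ be a limit point for $\zeta^T:=E[F(Y^T)|\cF_0]$. Lemma \ref{lower} and \eqref{scale} give $V(I,\cH)\le V(I,\cG)$ for every $I$. The reverse inequality holds because $\cG_t\subset\cH_t$. By Lemma \ref{rigid}, $(W_t)_{t\ge0}$ is independent of $\cH_0$.

For every $0$-functional $g$ we have $E[(F(Y^T)-\zeta^T)g(\zeta^T,Y^T)]=0$. Passing to the limit gives $\zeta=E[F(B)|\cH_0]$. By \eqref{mvn}, $F(B)-E[F(B)|\cG_0]$ is a Wiener integral over $[0,\infty)$, so it is centered and independent of $\cH_0$. Thus $\zeta=E[F(B)|\cG_0]$ at every limit point.
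\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Lemmas \ref{cdual} and \ref{lower}, with constant $\zeta^T$ and $I=[0,1)$, give (iv) and the lower bound in (i). The assertions about the constants in (i) are in Lemma \ref{nondeg}. Lemma \ref{upper} then shows that \eqref{pred} implies $v(T)\to K$. The converse follows from Lemma \ref{nec} with $F(y)=y_1$ and uniform integrability. This proves (ii).

Let $\Lambda(y)$ be the distance in $L^q[0,1]$ from $y$ to the constants. Since trades sum to zero, \eqref{young} gives, for every strategy,
\[
X_T(\phi)\le\gamma\min_{x\in\mathbb R}\sum_{t=0}^T|x-S_t|^q=\gamma\,(T+1)\,\sigma_{T+1}^q\,\Lambda(Y^{T+1})^q .
\]
If $x^*$ is the minimizer, the trades $((x^*-S_t)/\alpha)^{\sg{q-1}}$ sum to zero and give equality. Under the hypothesis of (iii) they are adapted. So (iii) and the upper bound in (i) follow once we show $\|\Lambda(Y^T)\|_q\to\|\Lambda(B)\|_q$.

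The map $\Lambda$ is $1$-Lipschitz on $L^q[0,1]$. By \eqref{equi}, replacing a path $y_t$ by $y_{\fl{nt}/n}$ changes $\|\Lambda(Y^T)\|_q$ by at most $Cn^{-H}+o(1)$, and it changes $\|\Lambda(B)\|_q$ by at most $Cn^{-H}$. For fixed $n$, the modified norms converge by Assumption \ref{ass}. Letting $n\to\infty$ completes the proof of (i) and (iii).

Now let $\alpha=2$, so that $\gamma=1/4$. The identities $E\int_0^1B_t^2\,dt=1/(2H+1)$ and $E(\int_0^1B_t\,dt)^2=1/(2H+2)$ give $\oK$. To find $K$, take $S_t=B_t$, $\xi_t=(W_{t-s}-W_t)_{0\le s\le1}$ and $\sigma_T=T^H$. Then $\cF_t=\cG_t$ for $t\ge0$, and \eqref{pred} holds by self-similarity, so $v(T)\to K$. With $n=T-t$, the variable $A_t(S)$ has the law of $n^HE[n^{-1}\sum_{j=1}^nB_{j/n}|\cG_0]$. Hence \eqref{quad} gives
\[
K=\frac1{4(2H+1)}\,\Big\|E\Big[\int_0^1B_t\,dt\,\Big|\,\cG_0\Big]\Big\|_2^2 .
\]
By \eqref{mvn}, the error of this forecast is $\frac{d_H}{\Gamma(H+3/2)}\int_0^1(1-s)^{H+1/2}\,dW_s$. The squared norm therefore equals $(1-d_H^2/\Gamma(H+3/2)^2)/(2H+2)$, which proves (v).
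\end{proof}

\begin{proof}[Proof of Theorem \ref{gauss}]
(i) The convergence in Assumption \ref{ass} is classical, see \cite{davydov} and \cite[Theorem 18.6.5]{il}. We recall the argument, since we also need it for forecasts. Put $b_n:=a_0+\dots+a_n$ for $n\geq0$ and $b_n:=0$ for $n<0$. Then $S_T=\sum_iw_i\xi_i$ with $w_i=b_{T-i}-b_{-i}$, and
\[
\sup_iw_i^2\le\sum_i|w_i-w_{i+1}|\,|w_i+w_{i+1}|\le4\|a\|_{\ell^2}\,\sigma_T=o(\sigma_T^2).
\]
The covariances of $Y^T$ converge to those of $B$, by polarization and regular variation. So Lindeberg's theorem gives the convergence of finite-dimensional distributions. The Marcinkiewicz--Zygmund and Minkowski inequalities give $\|S_T\|_p\le C\sigma_T$. Thus both the $q$th powers and the squares of $S_T/\sigma_T$ are uniformly integrable, and \eqref{equi} also holds in $L^2$.

Let
\[
\rho_T:=E\big(Y^T_1-E[Y^T_1|\cF_0]\big)^2=\sigma_T^{-2}\sum_{n<T}b_n^2,\qquad\rho:=\frac{c_H^2}{2H}.
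\]
Lindeberg's theorem also applies to $E[S_T|\cF_0]=\sum_{i\le0}w_i\xi_i$, so $\rho_T\to\rho$ implies \eqref{pred}. For every $0$-functional $g$,
\[
\rho_T\le E(Y_1^T-g(Y^T))^2\to E(B_1-g(B))^2 .
\]
Taking the infimum over $g$ gives $\limsup\rho_T\le\rho$.

We now deduce $\liminf\rho_T\ge\rho$ from \eqref{abel}. The argument is Tauberian; see \cite{ia} for related methods in prediction theory. Put $h(z):=\sum_ja_jz^j$ and $k_T(x):=\sqrt T\,b_{\fl{Tx}}/\sigma_T$ for $x\geq0$. Then $\rho_T=\int_0^1k_T^2$. For integers $R\ge1$,
\begin{equation}\label{kb}
\int_0^Rk_T(x)^2\,dx\le\sigma_{RT}^2/\sigma_T^2\le R^2 .
\end{equation}
The Laplace transform of $k_T$ is
\[
\hat k_T(s)=\frac{\sqrt T}{s\,\sigma_T}\,h(e^{-s/T}),\qquad s>0,
\]
so \eqref{abel} says that $|\hat k_T(1)|\to d_H$. By \eqref{kb}, the functions $\hat k_T$ are uniformly Lipschitz near $1$. Fix $s>0$, and put $T':=\fl{T/s}$ and $s':=sT'/T$, so that $s'\to1$. Then
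\[
|\hat k_T(s)|=\frac{s'}{s}\sqrt{\frac T{T'}}\,\frac{\sigma_{T'}}{\sigma_T}\,|\hat k_{T'}(s')|\to d_Hs^{-H-1/2}.
\]
By \eqref{kb}, every subsequence of $(k_T)$ has a further subsequence converging weakly in each $L^2[0,R]$ to some $k$, and the Laplace transforms converge with it. The transform of $k$ is real and continuous, with modulus $d_Hs^{-H-1/2}$, so it has constant sign. Hence $k(x)=\pm c_Hx^{H-1/2}$. Weak lower semicontinuity of the norm gives $\liminf\rho_T\ge\rho$. Thus \eqref{pred} holds and $v(T)\to K$.

Conversely, suppose that $v(T)\to K$. By Lemma \ref{nec} and boundedness in $L^p$,
\begin{equation}\label{err}
\|F(Y^T)-E[F(Y^T)|\cF_0]\|_2\to\|F(B)-E[F(B)|\cG_0]\|_2
\end{equation}
for every $F$ as in that lemma. We have \eqref{equi} in $L^2$, and $\|Y^T_t\|_2\le C(1+t)$ for $t\geq0$ by the triangle inequality. Truncation and Riemann sums therefore extend \eqref{err} to $F(y)=\int_0^\infty e^{-t}y_t\,dt$. For this $F$ the two forecast errors are
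\[
\frac{\hat k_T(1)}{\sqrt T}\sum_{i\ge1}e^{-i/T}\xi_i\qquad\text{and}\qquad d_H\int_0^\infty e^{-s}\,dW_s .
\]
Their variances are $\hat k_T(1)^2(1/2+o(1))$ and $d_H^2/2$. This gives \eqref{abel}.

(ii) Normalize $f$ by $r(t)=\int_{-\pi}^\pi e^{itx}f(x)\,dx$, and put $f_T(y):=f(y/T)/f(1/T)$. Then $f_T(y)\to|y|^{1-2H}$ for $y\neq0$. By Potter's bounds \cite[Theorem 1.5.6]{bgt}, for each $\eta>0$ there is $\delta\in(0,\pi)$ such that
\begin{equation}\label{potter}
\big|\log f_T(y)-(1-2H)\log|y|\big|\le1+\eta\big|\log|y|\big|\quad\text{for }0<|y|\le\delta T,\ T\ge1/\delta .
\end{equation}
Fix $\eta<\min\{2H,2-2H\}$. In the first integral below, the region $|x|>\delta$ contributes $O(1)$, whereas $Tf(1/T)\to\infty$. Dominated convergence on the remaining region gives
\begin{equation}\label{sig}
\sigma_T^2=\int_{-\pi}^\pi\frac{\sin^2(Tx/2)}{\sin^2(x/2)}f(x)\,dx\sim Tf(1/T)\int_{\mathbb R}\frac{4\sin^2(y/2)}{|y|^{1+2H}}\,dy=\frac{2\pi Tf(1/T)}{d_H^2}.
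\end{equation}
So $\sigma_T$ is regularly varying with index $H$. As $Z$ is Gaussian, Assumption \ref{ass} follows.

We use the Kolmogorov--Szeg\H o theorem, see \cite[Chapter XII]{doob}. If $\int\log f=-\infty$, the one-step prediction error is zero. Every $Z_t$ is then $\cF_0$-measurable, and Theorem \ref{main}(iii) applies. Otherwise $Z_t=\sum_{j\ge0}a_j\xi_{t-j}$, where the $\xi_t$ are i.i.d.\ standard Gaussian and generate the same filtration as $Z$, and
\[
\log|h(z)|^2=\frac1{2\pi}\int_{-\pi}^\pi\frac{1-z^2}{|e^{ix}-z|^2}\log(2\pi f(x))\,dx,\qquad0<z<1 .
\]
Put $z=e^{-1/T}$ and $x=y/T$. This gives
\[
\log\frac{|h(e^{-1/T})|^2}{2\pi f(1/T)}=\int_{-\pi T}^{\pi T}P_T(y)\log f_T(y)\,dy,
\]
where the probability densities $P_T$ satisfy $P_T(y)\le C/(1+y^2)$ and $P_T(y)\to1/(\pi(1+y^2))$. The region $|y|>\delta T$ contributes at most $CT^{-1}(\int|\log f|+|\log f(1/T)|)$ in absolute value, which tends to zero. By \eqref{potter} and dominated convergence, the rest tends to
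\[
(1-2H)\int_{\mathbb R}\frac{\log|y|}{\pi(1+y^2)}\,dy=0 .
\]
Together with \eqref{sig} this proves \eqref{abel}, so $v(T)\to K$ by part (i).

It remains to treat \eqref{nrass}. Since $r$ is summable with sum zero,
\[
\sigma_{T+1}^2-\sigma_T^2=-2\sum_{j>T}r(j),\qquad\pi f(x)=-\sum_{j\ge1}r(j)(1-\cos jx).
\]
The first identity shows that $\sigma_T^2$ has order $T^{2H}$, and gives the stated asymptotics when $r(t)\sim Jt^{2H-2}$. Its right side is eventually positive and decreasing. If $\sigma_T$ is regularly varying, the monotone density theorem \cite[Theorem 1.7.2]{bgt} shows that $-\sum_{j>T}r(j)$ is regularly varying with index $2H-1$.

Pitman's theorem \cite{pitman} states the following. If the tail of a finite measure $\nu$ on $(0,\infty)$ is regularly varying with index $-\beta\in(-2,0)$, then $\int(1-\cos xy)\,\nu(dy)$ is regularly varying at $0$ with index $\beta$. Apply it to the masses $-r(j)$ at all large integers $j$. The finitely many omitted terms contribute $O(x^2)$ to $f$. So $f$ is regularly varying with index $1-2H$.
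\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
(i) The upper bound follows from Lemmas \ref{dual} and \ref{hardy}. If $A(Y)\ne0$, Lemma \ref{hardy} shows that $e:=\Theta(Y)/\nn{\Theta(Y)}_\alpha$ satisfies
\begin{equation}\label{dir}
-\langle e,Y\rangle\ge\frac{\nn{A(Y)}_q}{1+\alpha}\ge\kappa\,m(Y),\qquad\kappa:=\frac1{(1+\alpha)(1+q)} .
\end{equation}
For $Y=S$, the best positive multiple of $e$ earns $\gamma|\langle e,S\rangle|^q$. This proves the lower bound, which is trivial if $A(S)=0$.

(ii) Given \eqref{dir}, we follow the usual analysis of greedy methods in smooth Banach spaces, cf.\ \cite{temlyakov}. If $m(S)=0$, then $u(T)=0$ and there is nothing to prove. Multiplying prices by $x>0$ multiplies the strategies \eqref{iter} by $x^{q-1}$ and their profits by $x^q$. So we may assume $m(S)=1$. Then $u(T)=\gamma<1$, and every strategy with nonnegative expected profit has norm at most $1$. This includes each $\phi^{(n)}$ and the maximizer $\phi$.

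Put $\delta_n:=u(T)-E[X_T(\phi^{(n)})]$, a nonincreasing sequence in $[0,1)$. Suppose that $\delta_n>0$, and let $Y:=S+\alpha(\phi^{(n)})^{\sg{\alpha-1}}$. Concavity gives
\[
\delta_n\le-\langle\phi-\phi^{(n)},Y\rangle\le2m(Y).
\]
With $\beta:=\min\{\alpha,2\}$, we have for real $x,y$
\[
|x+y|^\alpha\le|x|^\alpha+\alpha x^{\sg{\alpha-1}}y+C|y|^\beta(|x|+|y|)^{\alpha-\beta}.
\]
Apply this to $\phi^{(n)}+se$, and use H\"older's inequality and \eqref{dir}. For some $D\ge1$ depending only on $\alpha$,
\[
\delta_{n+1}\le\delta_n-s\kappa\delta_n/2+Ds^\beta,\qquad0\le s\le1 .
\]
Put $\nu:=1/(\beta-1)$ and $s:=(\kappa\delta_n/(4D))^\nu$. Then $\delta_{n+1}\le\delta_n(1-c_1\delta_n^\nu)$, with $c_1\in(0,1)$ depending only on $\alpha$. As long as $\delta_{n+1}>0$, it follows that $\delta_{n+1}^{-\nu}\ge\delta_n^{-\nu}+c_1\nu$. Hence $\delta_n\le(c_1\nu n)^{-(\beta-1)}$. Dividing by $u(T)=\gamma$ proves (ii).

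(iii) For the upper bound, take $M_t\equiv S_0$ in Lemma \ref{dual}. For the lower bound, let $M$ be the minimizing martingale there. Fix an integer $n$, to be chosen below, and let $T$ be so large that $l:=\fl{T/(n+1)}\ge T_0$. The $l$ progressions $\{j,j+l,\dots,j+nl\}$, $0\le j<l$, are disjoint subsets of $\{0,\dots,T\}$. So one of them, say $t_0<\dots<t_n$, satisfies
\[
\max_k\|M_{t_k}-S_{t_k}\|_q\le\delta:=\big(u(T)/(\gamma l)\big)^{1/q}.
\]
Put $Q(Y):=(\sum_{k=1}^n(Y_{t_k}-Y_{t_{k-1}})^2)^{1/2}$. Then $\|Q(M)-Q(S)\|_q\le2n\delta$. By \eqref{mom}, Minkowski's inequality in $L^{(q\vee2)/2}$ and its reverse in $L^{(q\wedge2)/2}$,
\[
c\sqrt n\,l^H\le\|Q(S)\|_q\le C\sqrt n\,l^H .
\]
Burkholder's inequality \cite{burkholder} states that $\|Q(M)\|_q$ and $\|M_{t_n}-M_{t_0}\|_q$ are within a factor $C_q$ of each other, where $C_q$ depends only on $q$. Therefore
\begin{align*}
c\sqrt n\,l^H-2n\delta&\le C_q\big(Cn^Hl^H+2\delta\big),\\
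cn^Hl^H-2\delta&\le C_q\big(C\sqrt n\,l^H+2n\delta\big).
\end{align*}
Choose $n$ with $n^{|H-1/2|}\ge2C_qC/c$. The first inequality if $H<1/2$, or the second if $H>1/2$, gives $\delta\ge c_2l^H$ with $c_2>0$ independent of $T$. Thus $u(T)=\gamma l\delta^q\ge\gamma c_2^q\,l^{1+qH}$. Since $l\sim T/(n+1)$, this proves (iii).
\end{proof}

\begin{thebibliography}{99}

\bibitem{bsv} P. Bank, H. M. Soner and M. Vo\ss. Hedging with temporary price impact. \emph{Math. Financ. Econ.}, 11:215--239, 2017.

\bibitem{bdg} E. Bayraktar, Y. Dolinsky and J. Guo. Continuity of utility maximization under weak convergence. \emph{Math. Financ. Econ.}, 14:725--757, 2020.

\bibitem{bdd} E. Bayraktar, L. Dolinskyi and Y. Dolinsky. Extended weak convergence and utility maximisation with proportional transaction costs. \emph{Finance Stoch.}, 24:1013--1034, 2020.

\bibitem{bgt} N. H. Bingham, C. M. Goldie and J. L. Teugels. \emph{Regular Variation.} Cambridge University Press, 1987.

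\bibitem{burkholder} D. L. Burkholder. Martingale transforms. \emph{Ann. Math. Statist.}, 37:1494--1504, 1966.

\bibitem{davydov} Yu. A. Davydov. The invariance principle for stationary processes. \emph{Theory Probab. Appl.}, 15:487--498, 1970.

\bibitem{dolinsky} Y. Dolinsky. High-frequency exponential-utility maximization under fractional Brownian motion. \emph{Preprint}, 2026. arXiv:2608.05357

\bibitem{dg} Y. Dolinsky and D. Greenstein. A note on optimal liquidation with linear price impact. 2024. arXiv:2402.14100

\bibitem{ds} Y. Dolinsky and H. M. Soner. Duality and convergence for binomial markets with friction. \emph{Finance Stoch.}, 17:447--475, 2013.

\bibitem{doob} J. L. Doob. \emph{Stochastic Processes.} Wiley, 1953.

\bibitem{gmr} P. Guasoni, Y. Mishura and M. R\'asonyi. High-frequency trading with fractional Brownian motion. \emph{Finance Stoch.}, 25:277--310, 2021.

\bibitem{gnr2} P. Guasoni, L. Nagy and M. R\'asonyi. Young, timid, and risk takers. \emph{Math. Finance}, 31:1332--1356, 2021.

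\bibitem{gnr} P. Guasoni, Zs. Nika and M. R\'asonyi. Trading fractional Brownian motion. \emph{SIAM J. Financial Math.}, 10:769--789, 2019.

\bibitem{gr} P. Guasoni and M. R\'asonyi. Hedging, arbitrage and optimality with superlinear frictions. \emph{Ann. Appl. Probab.}, 25:2066--2095, 2015.

\bibitem{hlp} G. H. Hardy, J. E. Littlewood and G. P\'olya. \emph{Inequalities.} Second edition, Cambridge University Press, 1952.

\bibitem{hr} B. Hoffmann and M. R\'asonyi. Exponential investors with weakly mean-reverting prices. \emph{Preprint}, 2026. arXiv:2610.08631

\bibitem{il} I. A. Ibragimov and Yu. V. Linnik. \emph{Independent and Stationary Sequences of Random Variables.} Wolters-Noordhoff, 1971.

\bibitem{ia} A. Inoue and V. V. Anh. Prediction of fractional processes with long-range dependence. 2007. arXiv:0708.3631

\bibitem{mandelbrot} B. B. Mandelbrot. When can price be arbitraged efficiently? A limit to the validity of the random walk and martingale models. \emph{Rev. Econom. Statist.}, 53:225--236, 1971.

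\bibitem{mvn} B. B. Mandelbrot and J. W. Van Ness. Fractional Brownian motions, fractional noises and applications. \emph{SIAM Review}, 10:422--437, 1968.

\bibitem{nr} L. Nagy and M. R\'asonyi. Optimal long-term investment in illiquid markets when prices have negative memory. \emph{Electron. Commun. Probab.}, 26, 2021. arXiv:2005.07080

\bibitem{pt} V. Pipiras and M. S. Taqqu. Deconvolution of fractional Brownian motion. \emph{J. Time Ser. Anal.}, 23:487--501, 2002.

\bibitem{pitman} E. J. G. Pitman. On the behaviour of the characteristic function of a probability distribution in the neighbourhood of the origin. \emph{J. Austral. Math. Soc.}, 8:423--443, 1968.

\bibitem{rogers} L. C. G. Rogers. Arbitrage with fractional Brownian motion. \emph{Math. Finance}, 7:95--105, 1997.

\bibitem{temlyakov} V. N. Temlyakov. Greedy approximation in convex optimization. \emph{Constr. Approx.}, 41:269--296, 2015.

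\bibitem{ww} W. B. Wu and M. Woodroofe. Martingale approximations for sums of stationary processes. \emph{Ann. Probab.}, 32:1674--1690, 2004.

\end{thebibliography}
\end{document}
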